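# Likelihood Ratios Give a Short Proof of Strong Identifiability in VAEs

Claude

*Autonomous unpublished manuscript*

## Abstract

Xi and Bloem-Reddy showed that fixing exponential family priors in several environments makes the decoder of a variational autoencoder unique, even when the decoder is only Borel and injective. We prove their theorem from one integral identity and one short measurability lemma. The proof does without measure automorphisms, Jacobians, the Radon–Nikodym existence theorem and descriptive set theory. It also removes the assumption that all decoders share an image. The rank condition in the original statement needs a correction: as printed it admits counterexamples, and the original proof uses affine independence in its place. We prove every conclusion under affine independence, and show that no weaker condition on the natural parameters suffices.

## 1 Introduction

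A variational autoencoder (VAE) explains an observation as a noisy function of a latent code. When data come from several environments $c$, one may let the distribution of the code vary while the decoder $g$ and the noise stay the same:

$$
X \sim \nu_c, \qquad Y = g(X) + \epsilon . \tag{1}
$$

A single environment does not determine $g$. For instance, a standard Normal code can be rotated without changing the law of $Y$. The main theorem of Xi and Bloem-Reddy [9, Theorem 2.1] says that enough fixed priors from one exponential family remove all such ambiguity.

Their proof compares two decoders through the latent map $A = g_b^{-1}\circ g_a$. It shows that $A$ is a Borel automorphism preserving each prior, constructs a generalized Jacobian for $A$, and then cancels that Jacobian between environments. We work in the observation space instead, and use one environment as the reference measure for the others. There is then no Jacobian to construct or cancel.

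**Theorem 1.1** (Informal Statement of Theorem 2.1)**.** *Once the noise is removed, the likelihood ratio of two environments at $y$ is the ratio of their priors at $g^{-1}(y)$. If the prior ratios determine the code, the data therefore determine the decoder.*

As an example, let the priors be Normal with identity covariance and means $0, e_1,\dots,e_d$. Let $Q_c$ be the law of $g(X)$ in environment $c$. The prior ratios are $\exp(x_c - 1/2)$, so

$$
\big(g^{-1}(y)\big)_c = \tfrac12 + \log\frac{dQ_c}{dQ_0}(y), \qquad c = 1,\dots,d .
$$

The right side depends only on the distribution of the data. The general proof, given in full in Appendix A.1, is the same calculation. Contrasting environments by likelihood ratios is an established idea [5, 7], and Section 3 says which parts of the argument are borrowed.

## 2 A Multiple Environment Model

### 2.1 Model Details

We use the model of [9], in the form of its Equation 9. The fixed environments are $c = 0,\dots,K$. Their base priors on $\mathbb{R}^d$ are

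$$
\nu_c(dx) = m(x)\exp\big(\eta_c^\top T(x) - \kappa_c\big)\,dx , \tag{2}
$$

where $m:\mathbb{R}^d\to(0,\infty)$ and $T:\mathbb{R}^d\to\mathbb{R}^K$ are Borel, $\eta_c\in\mathbb{R}^K$, and $\kappa_c$ is the log-normalizer. Any further environments are arbitrary and play no role.

A parametrization is a pair $\theta = (f,h)$, with $f:\mathbb{R}^d\to\mathbb{R}^n$ Borel and injective, and $h$ a $C^1$ diffeomorphism of $\mathbb{R}^d$. Observations follow Equation 1 with $g = f\circ h$. We use only that $g$ is Borel and injective, and we write $g^{-1}$ for its inverse on its image.

The noise $\epsilon$ is independent of $X$ and has a fixed law with characteristic function $\varphi$. The law of $Y$ in environment $c$ is denoted $P^{(c)}_\theta$.

### 2.2 Model Identifiability

The decoder is *strongly identifiable* if any two parametrizations with the same laws $P_\theta^{(c)}$ have decoders that agree Lebesgue-almost everywhere.

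On the image of a decoder, "almost everywhere" refers to $Q_0 = \nu_0\circ g^{-1}$. Since $m>0$, a Borel set is $Q_0$-null exactly when its set of latent codes is Lebesgue-null. This is the sense used in the proof in [9].

### 2.3 Fixed Exponential Family Priors

The environments are sufficiently different when their natural parameters are affinely independent, that is, when

$$
\eta_1-\eta_0,\ \dots,\ \eta_K-\eta_0 \ \text{ span } \mathbb{R}^K . \tag{R}
$$

**Theorem 2.1.** *Suppose $\varphi$ has no zeros. Let $\theta_a = (f_a,h_a)$ and $\theta_b = (f_b,h_b)$ satisfy $P^{(c)}_{\theta_a} = P^{(c)}_{\theta_b}$ for $c = 0,\dots,K$, and put $g_j = f_j\circ h_j$. Then both give the same measure $Q_0$, almost every $y$ lies in both images, and:*

1. *For almost every $y$ and every $c$,*
$$
(\eta_c-\eta_0)^\top\big[\,T(g_a^{-1}(y)) - T(g_b^{-1}(y))\,\big] = 0 .
$$
2. *If (R) holds, then $T(h_a^{-1}(f_a^{-1}(y))) = T(h_b^{-1}(f_b^{-1}(y)))$ for almost every $y$.*
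3. *If (R) holds and $T$ is injective (in particular, if one coordinate of $T$ is), then $f_a\circ h_a = f_b\circ h_b$ Lebesgue-almost everywhere. When $h_a$ and $h_b$ are the identity, $f$ is thus strongly identifiable.*

Parts 2 and 3 are the conclusions of [9, Theorem 2.1]. Part 1 needs no rank condition.

#### 2.3.1 The Rank Condition

In place of (R), the statement in [9] asks only that $K$ of the natural parameters, say $\eta_1,\dots,\eta_K$, be linearly independent. The proof of Proposition A.1.10 there then asserts that the differences form a basis, which is (R).

That inference is valid unless $\eta_0$ lies on the affine hyperplane through $\eta_1,\dots,\eta_K$. For example, it is valid when $\eta_0=0$. Theorem 2.1 therefore proves the printed statement for every $\eta_0$ off this hyperplane. For every $\eta_0$ on it, the printed statement has a counterexample.

**Proposition 2.2.** *Let $\eta_0,\dots,\eta_K\in\mathbb{R}^K$ be any vectors violating (R). There is a model with these natural parameters, Normal noise and injective $T$, in which two affine bijective decoders give the same laws $P^{(c)}_\theta$ while the conclusions of parts 2 and 3 fail.*

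So (R) is the weakest condition on the natural parameters under which the theorem is true.

### 2.4 Learned Priors

The same proof gives the affine identifiability result of [7, Theorem 1] and [9, Theorem 2.3], again with (R) as the rank condition.

**Corollary 2.3.** *Let each parametrization $j\in\{a,b\}$ have its own priors of the form (2), with statistic $T_j$ and natural parameters satisfying (R). Suppose $\varphi$ has no zeros and the laws of $Y$ agree for $c=0,\dots,K$. Then there are an invertible matrix $M$ and a vector $v$ such that*

$$
T_b\big(g_b^{-1}(g_a(x))\big) = M\,T_a(x) + v \quad\text{for Lebesgue-almost every } x .
$$

## 3 Related Works

The closest works are [9] and its successor [10, Theorem 4.5]. The latter places the result in a general theory of latent Borel automorphisms, and it keeps the assumption of a common image. In [9], ten numbered results precede the proof of the main theorem. The table shows what becomes of them here.

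| Step in [9] | Here |
|---|---|
| Borel images and $\sigma$-algebras, via the Lusin–Souslin theorem [6, §15.A] (A.1.1–A.1.3) | Lemma A.1.1, via continuous images of compact sets |
| Removing the noise (A.1.4) | Kept |
| $A$ is a measure automorphism (A.1.5) | Not needed |
| Equivalence with Lebesgue measure, and a generalized Jacobian from the Radon–Nikodym theorem (A.1.6–A.1.7) | Not needed |
| Cancelling the Jacobian (A.1.8) | Replaced by Equation 3 |
| Logarithms and linear algebra (A.1.9–A.1.10) | Kept |

Hyvärinen and Morioka [5] recover exponential family statistics from log-density ratios against a pivot environment; see also the proof sketch in [4, §5.3]. Khemakhem et al. [7] combine this with the removal of noise by characteristic functions. Both [5] and [7] state their rank conditions for differences, as in (R). Their arguments pass through a change of variables with a Jacobian factor, so they do not cover decoders that are merely Borel. Contrasts between environments, matched through a latent transition map, also appear in recent work [11].

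The invariance of likelihood ratios under one-to-one transformations belongs to the classical theory of sufficiency [3, 8], and [9, Corollary A.1.8] is a latent-space form of it. Obtaining an almost everywhere measurable inverse from Lusin's continuity theorem is also a standard device. We claim none of these ingredients as new. Our contribution is to show that they prove the theorem directly in its full Borel generality, and to settle its rank condition.

## 4 Limitations and Future Work

Like the original, Theorem 2.1 concerns population distributions, injective decoders and a fixed noise law. Our argument replaces the proof of this theorem only. The automorphism framework of [9, 10] has other uses, such as analyzing constraints on the decoder class.

Under (R), the proof expresses $T\circ g^{-1}$ as an explicit affine function of denoised log-likelihood ratios. Error bounds for estimates of those ratios would thus pass to $T\circ g^{-1}$. We do not study such bounds here.

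## A Appendix

Beyond basic properties of the integral, we use two textbook facts.

- **Fourier uniqueness** [1, §29]. A Borel probability measure on $\mathbb{R}^n$ is determined by its characteristic function.
- **Lusin's continuity theorem** [2, §1.2]. Let $\nu$ be a Borel probability measure on $\mathbb{R}^d$, let $g:\mathbb{R}^d\to\mathbb{R}^n$ be Borel, and let $\delta>0$. Then there is a compact set $C$ with $\nu(C)>1-\delta$ such that $g|_C$ is continuous.

### A.1 Identifiability Analysis

The lemma serves only to make the last integrand in Equation 3 measurable.

**Lemma A.1.1.** *Let $g:\mathbb{R}^d\to\mathbb{R}^n$ be Borel and injective, and let $\nu$ be a Borel probability measure on $\mathbb{R}^d$. There is a Borel set $D\subset g(\mathbb{R}^d)$, with $\nu(g^{-1}(D))=1$, on which $g^{-1}$ is Borel.*

*Proof.* Choose compact sets $C_k$ with $\nu(C_k)>1-1/k$ and $g|_{C_k}$ continuous. Put $D=\bigcup_k g(C_k)$, so that $\nu(g^{-1}(D))=1$. For closed $F\subset\mathbb{R}^d$,

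$$
\{y\in D : g^{-1}(y)\in F\} = \bigcup_k g(C_k\cap F)
$$

is a countable union of compact sets. Hence $D$ is Borel (take $F=\mathbb{R}^d$), and so is $g^{-1}|_D$. □

For continuous decoders, the $C_k$ can be closed balls, and Lusin's theorem is not needed either.

*Proof of Theorem 2.1.* The characteristic function of $Y$ is that of $g_j(X)$ multiplied by $\varphi$. Dividing by $\varphi$ shows that $g_a(X)$ and $g_b(X)$ have a common law $Q_c$ in each environment $c$. Apply Lemma A.1.1 to $g_a$ and to $g_b$ with $\nu=\nu_0$, and let $D$ be the intersection of the two sets. Then $Q_0(D)=1$.

By Equation 2, $\nu_c(dx)=r_c(x)\,\nu_0(dx)$, where

$$
r_c(x)=\exp\big((\eta_c-\eta_0)^\top T(x)-\kappa_c+\kappa_0\big).
$$

Since $Q_0$ is the image of $\nu_0$ under $g_j$, every Borel set $B\subset D$ satisfies

$$
Q_c(B)\;=\;\int_{g_j^{-1}(B)} r_c(x)\,\nu_0(dx)\;=\;\int_B r_c\big(g_j^{-1}(y)\big)\,Q_0(dy), \qquad j\in\{a,b\}. \tag{3}
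$$

The left side is finite and does not depend on $j$. Hence $r_c\circ g_a^{-1}=r_c\circ g_b^{-1}$ holds $Q_0$-almost everywhere, for each of the finitely many $c$. Taking logarithms gives part 1. Under (R), only the zero vector is orthogonal to every $\eta_c-\eta_0$, which gives part 2.

If $T$ is also injective, then $g_a^{-1}(y)=g_b^{-1}(y)$ for $Q_0$-almost every $y$. Setting $y=g_a(x)$ and applying $g_b$ gives $g_b(x)=g_a(x)$ for $\nu_0$-almost every $x$. As $\nu_0$ has a strictly positive density, this is part 3. □

### A.2 Necessity of the Rank Condition

*Proof of Proposition 2.2.* Choose a unit vector $u$ orthogonal to every $\eta_c-\eta_0$. Take $d=n=K$ and $T(x)=x$, and let $m$ be the standard Normal density, so that $\nu_c=N(\eta_c,I)$. Let the noise be standard Normal. Let $h_a$, $h_b$ and $f_a$ be the identity, and set

$$
f_b(x)=x-2uu^\top(x-\eta_0).
$$

This is the reflection in a hyperplane containing every $\eta_c$. It preserves each $\nu_c$, so the laws of $Y$ agree. However, $f_b=f_b^{-1}$ moves every point off that hyperplane, so both conclusions fail almost everywhere. □

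Requiring a single coordinate of $T$ to be injective does not rescue the printed statement. Take $d=n=1$, $K=2$ and

$$
m(x)=e^{-x},\qquad T(x)=(x,x^2),\qquad \eta_c=(1,-c-1),\quad c=0,1,2 .
$$

Any two of the $\eta_c$ are linearly independent, and the first coordinate of $T$ is injective. The priors have densities proportional to $e^{-(c+1)x^2}$. With $h_a$ and $h_b$ the identity, the decoders $f_a(x)=x$ and $f_b(x)=-x$ therefore give the same law of $Y$ in all three environments.

### A.3 Extension to Learned Priors

*Proof of Corollary 2.3.* The derivation of Equation 3 does not use that the two parametrizations share their priors. Running it with each parametrization's own $\nu_c^{(j)}$ and $r_c^{(j)}$ gives $r_c^{(a)}\circ g_a^{-1}=r_c^{(b)}\circ g_b^{-1}$, $Q_0$-almost everywhere.

For $c=1,\dots,K$, let $L_j$ have rows $(\eta_c^{(j)}-\eta_0^{(j)})^\top$, and let $k_j$ have entries $\kappa_c^{(j)}-\kappa_0^{(j)}$. Taking logarithms,

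$$
L_a\,T_a(g_a^{-1}(y))-k_a=L_b\,T_b(g_b^{-1}(y))-k_b \quad\text{for } Q_0\text{-almost every } y.
$$

Both matrices are invertible by (R). Setting $y=g_a(x)$ gives the claim for $\nu_0^{(a)}$-almost every $x$, hence for Lebesgue-almost every $x$, with $M=L_b^{-1}L_a$ and $v=L_b^{-1}(k_b-k_a)$. □
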